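\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\sd}{\mathbin{\triangle}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}[theorem]{Algorithm}

\begin{document}

\title{Characterizing the Existence of Nash Equilibria\\ in Quadratic Multi-Leader-Follower Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider leaders who have convex private costs and put individual linear weights on the response of a common follower.
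The follower solves a strictly convex quadratic program with arbitrary linear inequality constraints.
We determine exactly which followers and weights guarantee a pure Nash equilibrium for all remaining data of the leaders.
Call a connected component of the set where a leader's weighted response exceeds its convex envelope a dent.
Equilibria are guaranteed if and only if, on each dent of each leader, the weighted response of every rival is a nonnegative multiple of that leader's, up to an affine function.
This contains the known existence results for the model, which require convexity or a potential, and it holds on open sets of weights with neither property.
Sufficiency is proven for all continuous responses.
If the condition fails, then there is a game without equilibrium in which two leaders control one variable each.
For linearly independent constraints and almost all weights, the condition is decided in polynomial time.

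\medskip\noindent
{\bf Keywords:} Multi-Leader-Follower Games, Nash Equilibria, Convex Envelopes, Potential Games, Equilibrium Problems with Equilibrium Constraints

\medskip\noindent
{\bf AMS-MSC2020:} 91A10, 91A65, 91A14, 90C33, 90C31
\end{abstract}

\section{Introduction and Background}

In a multi-leader-follower game (MLFG), several leaders choose their strategies simultaneously, and each of them anticipates how the followers will react.
A standard application is an electricity market, where producers bid and a system operator computes the dispatch \cite{HR}.
Inequality constraints on the lower level make the reaction nonsmooth and the leaders' problems nonconvex.
As a result, an equilibrium in pure strategies may fail to exist.
Pang and Fukushima \cite{PF} showed that this already happens for two leaders with linear objectives and a follower who solves a quadratic program in one variable.

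The existence theory rests mainly on two arguments.
The first establishes convexity of the leaders' problems after the reaction has been substituted.
It is used by Sherali \cite{Sherali}, Su \cite{Su}, and DeMiguel and Xu \cite{DX} for Cournot type markets, and by Hu and Fukushima \cite{HF11,HF13} for a quadratic follower with equality constraints.
The second minimizes a potential in the sense of Monderer and Shapley \cite{MS}.
Kulkarni and Shanbhag \cite{KS} developed it for MLFGs in which the reaction enters all leader objectives through the same term.

Our starting point is the paper of Herty, Steffensen, and Th\"unen \cite{HST}.
Their follower has a diagonal Hessian and lower bounds, and all leaders evaluate the response with one nonnegative weight vector.
Both arguments apply to this model, and both are carried out in \cite{HST}, together with a smoothing method.
In their appendix, the authors point out that convexity can be lost for a nondiagonal Hessian or for upper bounds, and they leave these extensions to future work.
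Hori, Tsuyuguchi, and Fukuda \cite{HTF} and Hori, Okuno, and Fukuda \cite{HOF} have since developed smoothing and penalty methods for much more general followers.
To our knowledge, it has remained open whether anything besides convexity or a potential guarantees equilibria in the quadratic model, and no necessary and sufficient condition is available.

Questions of this form have been settled for other classes of games.
Harks and Klimm \cite{HK} characterize the cost functions for which every weighted congestion game has a pure equilibrium, and Harks, Klimm, and Matuschke \cite{HKM} treat resource graph games.
We borrow their formulation of the problem and their term \emph{consistent}.
Convexification has been used by Liu, Oudjane, and Wan \cite{LOW} to obtain approximate equilibria of large aggregative games, and by Carvalho et al.\ \cite{CDFLS} to obtain mixed equilibria among leaders with separate followers.

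In this paper, we solve the existence problem for the model of \cite{HST} with affine data, extended to an arbitrary positive definite Hessian, an arbitrary constraint matrix, and individual weights of arbitrary sign.
The main result is Theorem~\ref{th:main}.
It states that equilibria exist for all leader data if and only if the leaders' weighted responses are proportional, up to affine terms and with nonnegative factors, on each connected region where one of them exceeds its convex envelope.
Thus a potential is needed only where convexity fails, and there it cannot be dispensed with.
For a follower with a bounded feasible set, it follows that the potential argument is the only one.
For a nondiagonal Hessian and lower bounds, on the other hand, there can be open sets of weights that guarantee equilibria although neither classical argument applies.

The article is organized as follows.
Section~\ref{sec:model} introduces the game and the criterion.
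In Section~\ref{sec:suff}, we prove sufficiency by smoothing the convex envelopes.
Section~\ref{sec:nec} proves necessity and completes the characterization.
Section~\ref{sec:alg} gives a test by linear programming, and Section~\ref{sec:ex} evaluates the criterion for the followers discussed in \cite{HST}.

\section{The Quadratic MLFG and the Dent Condition}\label{sec:model}

Let $M\in\R^{m\times m}$ be positive definite and let $A\in\R^{k\times m}$ be any matrix, with rows $A_1,\dots,A_k$.
For a parameter $q=(b,l)\in\R^m\times\R^k$, the follower solves
\[
\min_{y\in\R^m}\ \tfrac12 y^\top My-b^\top y\quad\text{s.t.}\quad Ay\ge l .
\]
Its KKT conditions are
\begin{equation}\label{eq:kkt}
b=My-A^\top\lambda,\qquad l=Ay-s,\qquad 0\le\lambda\perp s\ge0 .
\end{equation}
The parameters with a nonempty feasible set form a polyhedral cone $\Omega$, and we put $U=\inte\Omega$.
For $q\in\Omega$, the system \eqref{eq:kkt} is solvable and its component $y=y(q)$ is unique \cite[Theorem 2.3.3]{FP}.

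\begin{remark}[Multiple Followers]
We only use \eqref{eq:kkt} and $y^\top My>0$ for $y\ne0$, and never the symmetry of $M$.
All results therefore include several followers who play a strongly monotone quadratic Nash game.
\end{remark}

Leader $\nu=1,\dots,N$ has a weight vector $a_\nu\in\R^m$.
We write $\varphi_a(q)=a^\top y(q)$ and $\varphi_\nu=\varphi_{a_\nu}$.
The leaders play the Nash game
\begin{equation}\label{eq:nep}\tag{NEP}
\min_{x_\nu\in X_\nu}\ f_\nu(x_\nu)+\varphi_\nu(q(x)),\qquad q(x)=q_0+\sum_{\mu=1}^N B_\mu x_\mu .
\end{equation}
The \emph{leader data} consist of nonempty, convex, and compact sets $X_\nu\subseteq\R^{n_\nu}$, continuous convex functions $f_\nu:X_\nu\to\R$, and an affine map $q(\cdot)$ that sends $X=X_1\times\dots\times X_N$ into $\Omega$.
By an equilibrium we always mean a Nash equilibrium in pure strategies, where each leader is globally optimal.
The setting of \cite{HST} has $A=I$, a diagonal $M$, strictly convex quadratic $f_\nu$, and $a_1=\dots=a_N\ge0$.

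\begin{definition}[Consistency]
The weights $a_1,\dots,a_N$ are \emph{consistent} for the follower $(M,A)$ if \eqref{eq:nep} has an equilibrium for all leader data.
\end{definition}

The next definition makes sense for any continuous functions on an open convex set $U$.
The convex envelope $\bar\varphi$ of such a function $\varphi$ is the supremum of its affine minorants on $U$.
It is either identically $-\infty$, or it is finite and continuous and is the largest convex minorant of $\varphi$.

\begin{definition}[Dents]
A \emph{dent} of $\varphi$ is a connected component of the open set $\{q\in U:\varphi(q)>\bar\varphi(q)\}$.
The functions $\varphi_1,\dots,\varphi_N$ satisfy the \emph{dent condition} if
\begin{equation}\label{eq:dc}\tag{DC}
\begin{gathered}
\text{for all $\nu,\mu$ and every dent $D$ of $\varphi_\nu$, there is a number $\rho\ge0$}\\
\text{such that $\varphi_\mu-\rho\varphi_\nu$ is affine on $D$.}
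\end{gathered}
\end{equation}
\end{definition}

The number $\rho$ may depend on $\nu$, $\mu$, and $D$.
Convex functions have no dents and thus satisfy \eqref{eq:dc}.
Nonnegative multiples of a single function satisfy it as well.
These are the two classical cases.

We close the section with the piecewise linear structure of the response.
In $\R^{m+k}$, define a subspace $L$ and $2k$ \emph{generators} by
\[
L=\{(My,Ay):y\in\R^m\},\qquad r_i=(-A_i^\top,0),\qquad t_i=(0,-e_i),
\]
where $e_i$ is the $i$-th unit vector.
The two equations in \eqref{eq:kkt} then read
\begin{equation}\label{eq:rep}
q=(My,Ay)+\sum_{i=1}^k(\lambda_ir_i+s_it_i).
\end{equation}
For $S\subseteq\{1,\dots,k\}$, let $(v_i^S,\bar v_i^S)=(r_i,t_i)$ if $i\in S$, and $(v_i^S,\bar v_i^S)=(t_i,r_i)$ otherwise.
We call $S$ \emph{independent} if the rows $A_i$, $i\in S$, are linearly independent.
In this case,
\[
K_S=L+\cone\{v_1^S,\dots,v_k^S\}
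\]
is called a \emph{cell}.

\begin{lemma}[Follower's Best Response]\label{lem:cells}
\leavevmode
\begin{enumerate}
\item[(a)] For independent $S$, the vectors $v_1^S,\dots,v_k^S$ form a basis of $\R^{m+k}/L$.
If $n_1^S,\dots,n_k^S$ denote the corresponding coordinate forms, then $K_S=\{q:n_i^S(q)\ge0\text{ for all }i\}$.
\item[(b)] The cells cover $\Omega$ and have pairwise disjoint interiors.
The response $y(\cdot)$ is linear on each cell and Lipschitz continuous on $\Omega$, and it vanishes at every generator.
\item[(c)] On $K_S$, the function $\varphi_a$ equals the unique linear form $g_S$ with $g_S(My,Ay)=a^\top y$ for all $y$ and $g_S(v_i^S)=0$ for all $i$.
\item[(d)] Let $P(a)$ be the set of linear forms $g$ with $g(My,Ay)=a^\top y$ for all $y$ and $g(v)\le0$ for all generators $v$.
Then $\bar\varphi_a(q)=\sup_{g\in P(a)}g(q)$ on $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $(My,Ay)+\sum_ic_iv_i^S=0$.
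Then $A_iy=0$ for $i\in S$ and $My=\sum_{i\in S}c_iA_i^\top$.
Hence $y^\top My=0$, so $y=0$, and then $c=0$.
Since $\dim L=m$, the claim follows.

(b), (c) By Carath\'eodory's theorem, the multiplier in \eqref{eq:kkt} can be chosen with independent support, so the cells cover $\Omega$.
If $q=(My,Ay)+\sum_ic_iv_i^S$ with $c\ge0$ and any $S$, then \eqref{eq:kkt} holds and $y(q)=y$.
At an interior point of a cell $K_S$, the set of active constraints is exactly $S$, so the interiors are disjoint.
A map that is linear on each of finitely many closed cones covering a convex set is Lipschitz continuous there.

(d) By \eqref{eq:rep}, $P(a)$ is the set of linear minorants of $\varphi_a$ on $\Omega=\cl U$.
Since $\varphi_a$ is continuous and positively homogeneous, an affine minorant has a nonpositive constant term, and its linear part is again a minorant.
\end{proof}

In the coordinates $g(b,l)=u^\top b+p^\top l$, we have
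\begin{equation}\label{eq:P}
P(a)=\{(u,p):\ M^\top u+A^\top p=a,\ Au\ge0,\ p\ge0\}.
\end{equation}

\section{Existence of Nash Equilibria by Smoothing the Convex Envelopes}\label{sec:suff}

In this section, $U$ is any open convex subset of a Euclidean space and $\varphi_1,\dots,\varphi_N$ are arbitrary continuous functions on $U$.
We first show that the envelope on a dent depends only on the values on that dent.

\begin{lemma}[Localization]\label{lem:loc}
Let $D$ be a dent of a continuous function $\varphi$, and let $\ell$ be affine with $\ell\le\varphi$ on $D$.
Then $\ell\le\bar\varphi$ on $D$.
In particular, $\varphi$ is not affine on $D$.
\end{lemma}

\begin{proof}
If $D=U$, this is the definition of $\bar\varphi$.
Otherwise $\bar\varphi$ is finite.
For $\varepsilon>0$, put $F=\max\{\bar\varphi,\ell-\varepsilon\}$ on $D$ and $F=\bar\varphi$ on $U\setminus D$.
At a point of $U\cap\partial D$ we have $\ell\le\varphi=\bar\varphi$, so $F=\bar\varphi$ near that point.
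Thus $F$ is locally convex on $U$, and hence convex.
Since $F\le\varphi$, we get $F\le\bar\varphi$.
Now let $\varepsilon\to0$.
\end{proof}

\begin{lemma}[Rivals on a Dent]\label{lem:rivals}
Assume \eqref{eq:dc}.
Let $D$ be a dent of $\varphi_\nu$, and let $\varphi_\mu=\rho\varphi_\nu+\ell$ on $D$ with $\rho\ge0$ and $\ell$ affine.
\begin{enumerate}
\item[(a)] If $\rho>0$, then $D$ is a dent of $\varphi_\mu$, and $\bar\varphi_\mu=\rho\bar\varphi_\nu+\ell$ on $D$.
\item[(b)] If $\rho=0$, then $\ell\le\varphi_\mu$ on all of $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho>0$.
For every affine minorant $\ell'$ of $\varphi_\mu$, Lemma~\ref{lem:loc} applies to $\varphi_\nu$ and $(\ell'-\ell)/\rho$.
This gives
\begin{equation}\label{eq:env}
\bar\varphi_\mu\le\rho\bar\varphi_\nu+\ell<\varphi_\mu\quad\text{on }D,
\end{equation}
so $D$ is contained in a dent of $\varphi_\mu$.

Next, let $\rho\ge0$ and suppose that $D$ is contained in a dent $D'$ of $\varphi_\mu$.
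By \eqref{eq:dc}, $\varphi_\nu-\rho'\varphi_\mu$ is affine on $D'$ for some $\rho'\ge0$.
As $\varphi_\nu$ is not affine on $D$, both $\rho$ and $\rho'$ are positive.
By the first paragraph, $D'$ is contained in a dent of $\varphi_\nu$, so $D'=D$.

In case (a), we can therefore use \eqref{eq:env} also for the relation $\varphi_\nu=(\varphi_\mu-\ell)/\rho$, which yields the reverse inequality between the envelopes.
In case (b), the connected set $D$ lies in no dent of $\varphi_\mu$.
It thus contains a point $w$ with $\varphi_\mu(w)=\bar\varphi_\mu(w)$.
An affine function supporting $\bar\varphi_\mu$ at $w$ is at most $\ell$ on the open set $D$ and agrees with $\ell$ at $w$.
Hence it is $\ell$.
\end{proof}

As in \cite{HST}, we now pass to a limit of equilibria of smooth convex games.
Here the envelopes are smoothed.
The purpose is to select an equilibrium of the convexified game at which all leaders who share a dent use the same subgradient, similarly to a normalized equilibrium of Rosen \cite{Rosen}.

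\begin{theorem}[Existence under the Dent Condition]\label{th:suff}
Let $\varphi_1,\dots,\varphi_N$ be continuous functions on an open convex set $U$ that satisfy \eqref{eq:dc}.
Then \eqref{eq:nep} has an equilibrium for all leader data with $q(X)\subseteq U$.
\end{theorem}

\begin{proof}
Two operations leave the best responses of a leader $\mu$ unchanged.
We may divide $f_\mu$ and $\varphi_\mu$ by a positive number.
We may also subtract an affine function $\ell$ from $\varphi_\mu$ and add $\nabla\ell^\top B_\mu x_\mu$ to $f_\mu$.
We refer to both as \emph{normalization}.

If $\bar\varphi_\nu\equiv-\infty$ for some $\nu$, then $U$ is a dent, and after normalization each $\varphi_\mu$ is either $\varphi_\nu$ or zero.
Fix each leader of the second kind at a minimizer of $f_\mu$, and minimize $\sum_\mu f_\mu(x_\mu)+\varphi_\nu(q(x))$ over the remaining strategies.
This gives an equilibrium.
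From now on, all envelopes are finite.

\medskip\noindent
(i) \emph{The smoothed game.}
Let $\bar\varphi_\nu^\varepsilon$ be the convolution of $\bar\varphi_\nu$ with a smooth probability density supported in the ball of radius $\varepsilon$, where the same density is used for all leaders.
For small $\varepsilon$, these functions are smooth and convex on a fixed convex neighborhood of $q(X)$, and their gradients are uniformly bounded there.
The game with $\bar\varphi_\nu^\varepsilon$ in place of $\varphi_\nu$ has compact convex strategy sets and continuous objectives that are convex in the own variable.
It therefore has an equilibrium $x^\varepsilon$ \cite{NI,Rosen}.
By first order optimality, $x_\nu^\varepsilon$ minimizes $f_\nu(x_\nu)+\nabla\bar\varphi_\nu^\varepsilon(q(x^\varepsilon))^\top B_\nu x_\nu$ on $X_\nu$.
Along a sequence $\varepsilon\to0$, we have $x^\varepsilon\to\bar x$ and $\nabla\bar\varphi_\nu^\varepsilon(q(x^\varepsilon))\to\pi_\nu$ for all $\nu$.
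With $\bar q=q(\bar x)$, the limits satisfy
\begin{equation}\label{eq:limit}
\pi_\nu\in\partial\bar\varphi_\nu(\bar q),\qquad
\bar x_\nu\in\operatorname*{arg\,min}_{x_\nu\in X_\nu}\ f_\nu(x_\nu)+\pi_\nu^\top B_\nu x_\nu .
\end{equation}

\medskip\noindent
(ii) \emph{The point $\bar q$ lies in no dent.}
Then $\varphi_\nu(q)\ge\varphi_\nu(\bar q)+\pi_\nu^\top(q-\bar q)$ on $U$ for every $\nu$.
By \eqref{eq:limit}, $\bar x$ is an equilibrium.

\medskip\noindent
(iii) \emph{The point $\bar q$ lies in a dent $D$, say of $\varphi_1$.}
Let $I$ be the set of leaders whose factor $\rho$ on $D$ is positive, so that $1\in I$.
We normalize and transform the vectors $\pi_\mu$ accordingly, which preserves \eqref{eq:limit}.
By Lemma~\ref{lem:rivals} and continuity, we may then assume that
\begin{align*}
\mu\in I:&\qquad \varphi_\mu=\varphi_1\ \text{ and }\ \bar\varphi_\mu=\bar\varphi_1\quad\text{on }U\cap\cl D,\\
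\mu\notin I:&\qquad \varphi_\mu=0\ \text{ on }U\cap\cl D,\qquad\varphi_\mu\ge0\ \text{ on }U.
\end{align*}
Since $D$ is a neighborhood of $\bar q$, the construction in (i) gives $\pi_\mu=\pi_1$ for $\mu\in I$ and $\pi_\mu=0$ for $\mu\notin I$.
Put
\[
X'=\{x\in X:x_\mu=\bar x_\mu\text{ for }\mu\notin I\},\qquad
f(x)=\sum_{\mu\in I}f_\mu(x_\mu),\qquad
\Theta(x)=f(x)+\min_{\mu\in I}\varphi_\mu(q(x)).
\]
Summing \eqref{eq:limit} over $I$ shows that $\bar x$ minimizes $f(x)+\pi_1^\top q(x)$ on $X'$.
Consequently, for each $\mu\in I$, it minimizes the convex function $\bar\Theta_\mu(x)=f(x)+\bar\varphi_\mu(q(x))$ on $X'$.

We claim that some minimizer $x^*$ of $\Theta$ on $X'$ satisfies $q(x^*)\in\cl D$.
Let $\hat x$ be a minimizer with $q(\hat x)\notin\cl D$, and let $\mu\in I$ attain the minimum in the definition of $\Theta(\hat x)$.
The segment $[\bar x,\hat x]$ contains a point $x^*$ with $q(x^*)\in\partial D$.
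At $q(x^*)$, the functions of all leaders in $I$ and their envelopes take the same value.
As $\bar\Theta_\mu$ is nondecreasing along the segment,
\[
\Theta(x^*)=\bar\Theta_\mu(x^*)\le\bar\Theta_\mu(\hat x)\le\Theta(\hat x).
\]
This proves the claim.

Finally, let $x$ arise from $x^*$ by a deviation of a leader $\mu$.
If $\mu\in I$, then $x\in X'$ and
\[
f(x)+\varphi_\mu(q(x))\ge\Theta(x)\ge\Theta(x^*)=f(x^*)+\varphi_\mu(q(x^*)),
\]
so the deviation is not profitable.
If $\mu\notin I$, then $x^*_\mu$ minimizes $f_\mu$ by \eqref{eq:limit}, and $\varphi_\mu(q(x))\ge0=\varphi_\mu(q(x^*))$.
Hence $x^*$ is an equilibrium.
\end{proof}

\section{Relation between Consistency and the Dent Condition}\label{sec:nec}

For arbitrary functions, the converse of Theorem~\ref{th:suff} is false.
For example, concave functions of a scalar $q$ lead to supermodular games, which have equilibria \cite{Topkis}.
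We now show that the converse does hold for every quadratic follower.

A \emph{scalar game} is an instance of \eqref{eq:nep} with two leaders, compact intervals as strategy sets, and strictly convex quadratic private costs.

\begin{assumption}\label{ass:scalar}
Every scalar game with the follower $(M,A)$ and the weights $a,a'$ has an equilibrium.
\end{assumption}

We write $\varphi=\varphi_a$, $\psi=\varphi_{a'}$, and $P=P(a)$.
The linear pieces of $\varphi$ and $\psi$ on $K_S$ are denoted by $g_S$ and $h_S$, and
\[
h_S^\rho=h_S-\rho g_S
\]
is the piece of $\psi-\rho\varphi=\varphi_{a'-\rho a}$.
A segment $[q,q']$ is a \emph{jump between $S$ and $T$} if $q\in\inte K_S$, $q'\in\inte K_T$, and
\[
\varphi((1-\tau)q+\tau q')>(1-\tau)\varphi(q)+\tau\varphi(q')\quad\text{for all }\tau\in(0,1).
\]

\begin{lemma}[Jumps]\label{lem:jump}
Let Assumption~\ref{ass:scalar} hold.
If there is a jump between $S$ and $T$, then $h_S^\rho=h_T^\rho$ for some $\rho\ge0$.
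\end{lemma}

\begin{proof}
Along the jump $[q,q']$, the slope of $\varphi$ at $q$ is larger than that of the chord, and the slope at $q'$ is smaller.
Hence $g_S\ne g_T$.
Suppose that $h_T-h_S$ is not a nonnegative multiple of $g_T-g_S$.
Then there is a vector $d$ with
\[
(g_T-g_S)(d)<0<(h_T-h_S)(d).
\]
Let $X_1=[0,1]$, $X_2=[-\delta,\delta]$, and $q(x)=q+x_1(q'-q)+x_2d$.
Consider the objectives
\[
\theta_1(x)=\varphi(q(x))-x_1\bigl(\varphi(q')-\varphi(q)\bigr),\qquad
\theta_2(x)=\psi(q(x))-\tfrac12x_2(h_S+h_T)(d).
\]
For small $\delta>0$, we have $q(X)\subseteq U$, $q(0,x_2)\in\inte K_S$, and $q(1,x_2)\in\inte K_T$.

The function $\theta_1(\cdot,0)$ is minimal exactly at $0$ and $1$.
Moreover, $\theta_1$ is affine near $(0,0)$ with a positive slope in $x_1$, and affine near $(1,0)$ with a negative slope in $x_1$.
So for small $\delta$, every best response of leader 1 is $0$ or $1$.
The choice between the two is decided by
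\[
\theta_1(1,x_2)-\theta_1(0,x_2)=x_2(g_T-g_S)(d).
\]
If $x_1=0$, then $\theta_2$ is strictly decreasing in $x_2$, so leader 2 plays $\delta$, and leader 1 strictly prefers $1$.
If $x_1=1$, then leader 2 plays $-\delta$, and leader 1 strictly prefers $0$.
The game therefore has no equilibrium.
The scalar games with objectives $\theta_\nu+\varepsilon x_\nu^2$ have equilibria by assumption.
Any accumulation point of these for $\varepsilon\to0$ is an equilibrium for $\theta_1,\theta_2$, which is a contradiction.
\end{proof}

The task is now to find enough jumps to carry one value of $\rho$ through a whole dent.
A \emph{wall point} between distinct independent sets $S$ and $T$ is a point $w$ in the relative interior of a facet of $K_S$ and of a facet of $K_T$.
Near $w$, the two cells are half-spaces with disjoint interiors.
Hence the two facets span the same hyperplane $H$, the cells lie on opposite sides of $H$, and $w\in U$.
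Let $\eta$ be the coordinate form of $K_S$ that vanishes on $H$.
By continuity, $h_T^\rho-h_S^\rho$ is a multiple of $\eta$ for every $\rho$, and
\begin{equation}\label{eq:kink}
g_T-g_S=\kappa\eta\quad\text{for some }\kappa\in\R .
\end{equation}
We call $w$ \emph{concave} if $\kappa>0$.
This notion is symmetric in $S$ and $T$.
On $K_S\cup K_T$, we have $\varphi=\min\{g_S,g_T\}$ if $w$ is concave, and $\varphi=\max\{g_S,g_T\}$ otherwise.

An index $j$ is \emph{violated} at $S$ if $g_S(\bar v_j^S)>0$.
Thus $g_S\notin P$ if and only if some index is violated at $S$.
We write $S\sd j$ for the symmetric difference of $S$ and $\{j\}$.

\begin{lemma}[Concave Walls]\label{lem:concave}
Let $S$ be independent with $g_S\notin P$.
\begin{enumerate}
\item[(a)] If $j$ is violated at $S$, then $S\sd j$ is independent.
The set $K_S\cap\{n_j^S=0\}$ is a common facet of $K_S$ and $K_{S\sd j}$, and its relative interior consists of concave wall points.
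\item[(b)] Under Assumption~\ref{ass:scalar}, there is a number $\rho_S\ge0$ with the following property.
Whenever there is a concave wall point between $S$ and $T$, the equation $h_S^\rho=h_T^\rho$ holds exactly for $\rho=\rho_S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $S\sd j$ were dependent, then $j\notin S$ and $r_j$ would lie in the span of the $r_i$, $i\in S$.
This would give $g_S(\bar v_j^S)=0$.
The two cells share all generators except the $j$-th, so they share the stated facet.
They lie on opposite sides of it, so $n_j^S(\bar v_j^S)<0$.
Evaluating \eqref{eq:kink} at $\bar v_j^S$ yields $-g_S(\bar v_j^S)=\kappa\,n_j^S(\bar v_j^S)$, and hence $\kappa>0$.

(b) A short segment that crosses $H$ at a concave wall point between $S$ and $T$ is a jump.
By Lemma~\ref{lem:jump} and $g_S\ne g_T$, there is exactly one $\rho$ with $h_S^\rho=h_T^\rho$, and it is nonnegative.
Fix a violated index $j$, and let $\rho_S$ be this number for $T=S\sd j$.

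Now let $w$ be a concave wall point between $S$ and some $T\ne S\sd j$.
By (a), it lies in a facet $K_S\cap\{n_i^S=0\}$ with $i\ne j$.
Join $w$ to a relative interior point of the facet in (a), and extend the segment slightly at both ends.
It runs from $\inte K_T$ through $K_S$ to $\inte K_{S\sd j}$, and $\varphi$ is concave and not affine on it.
So it is a jump, and $h_T^\rho=h_{S\sd j}^\rho$ for some $\rho$.
The form $h_T^\rho-h_S^\rho=h_{S\sd j}^\rho-h_S^\rho$ is a multiple of both $n_i^S$ and $n_j^S$, hence zero.
Therefore $\rho=\rho_S$ and $h_T^\rho=h_S^\rho$.
\end{proof}

A dent may also contain walls across which $\varphi$ is convex.
No short segment through such a wall is a jump.
The next lemma, which is the main step, constructs long ones.

\begin{lemma}[Walls inside a Dent]\label{lem:wall}
Let Assumption~\ref{ass:scalar} hold, and let $w$ be a wall point between $S$ and $T$ with $\varphi(w)>\bar\varphi(w)$.
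Then $g_S,g_T\notin P$ and $\rho_S=\rho_T$, and $h_S^\rho=h_T^\rho$ holds for this common value $\rho$.
\end{lemma}

\begin{proof}
For $\tau\in[0,1]$, put $g_\tau=(1-\tau)g_S+\tau g_T$.
Since $g_\tau(w)=\varphi(w)>\bar\varphi(w)$, no $g_\tau$ belongs to $P$.
If $w$ is concave, the assertion follows from Lemma~\ref{lem:concave}(b).
So let $\kappa\le0$ in \eqref{eq:kink}, and write $\eta=n_e^S$.

Then $g_\tau\le\varphi$ on $K_S\cup K_T$, so $g_\tau\le0$ at the generators of both cells.
The remaining generators belong to the indices $j\notin S\sd T$.
For these we write $v_j=v_j^S=v_j^T$ and $\bar v_j=\bar v_j^S=\bar v_j^T$.
Note that $v_j\in K_S\cap K_T\subseteq H$, and in particular $j\ne e$.
As $g_\tau\notin P$, the relatively open intervals
\[
J_j=\{\tau\in[0,1]:g_\tau(\bar v_j)>0\},\qquad j\notin S\sd T,
\]
cover $[0,1]$.
Each nonempty $J_j$ contains $0$ or $1$.
We first describe a construction and then distinguish two cases.

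\medskip\noindent
(i) \emph{Construction of an end point.}
Suppose that $0,\tau\in J_j$ and $\eta(\bar v_j)\ge0$.
Then $j$ is violated at $S$.
Let $d$ be a positive multiple of $\bar v_j+\delta v_e^S$, where $\delta>0$ is so small that $g_\tau(d)>0$.
We have $\eta(d)>0$.
Let $c$ be any point of $K_S$ at which exactly the coordinates $n_j^S$ and $n_e^S$ vanish, and put $q=c+\varepsilon d$.
For all small $\varepsilon>0$, the following statements hold:
\begin{gather}
q\in\inte K_{S\sd j}\quad\text{and}\quad(\varphi-g_\tau)(q)<0,\label{eq:leg1}\\
\text{$\varphi$ is concave on $[q,\hat w]$ for every $\hat w$ in the relative interior of $K_S\cap H$.}\label{eq:leg2}
\end{gather}
Indeed, all generators of $K_{S\sd j}$ occur in $q$ with positive coefficients, and $\varphi(q)=\varphi(c)=g_\tau(c)<g_\tau(q)$.
This is \eqref{eq:leg1}.
Furthermore, $n_j^S(q)<0$, while $n_i^S(q)>0$ for all $i\ne j$ if $\varepsilon$ is small.
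The segment $[q,\hat w]$ therefore meets the hyperplane $\{n_j^S=0\}$ in the common facet of $K_{S\sd j}$ and $K_S$.
So it lies in the union of these cells, where $\varphi=\min\{g_{S\sd j},g_S\}$.
This is \eqref{eq:leg2}.
The same construction is available with $S$ and $T$ interchanged, which reverses the sign of $\eta$.

\medskip\noindent
(ii) \emph{Some $J_j$ equals $[0,1]$.}
Then $j$ is violated at both $S$ and $T$.
By symmetry, we may assume $\eta(\bar v_j)\ge0$.
Apply (i) with $\tau=1$ and $c=w-n_j^S(w)v_j$.
Since $\eta(q)>0$, we can extend $[q,w]$ slightly beyond $w$ to a point $q'\in\inte K_T$.
The function $\varphi-g_T$ is negative at $q$, concave on $[q,w]$, and zero on $[w,q']$.
It is thus strictly above its chord over $[q,q']$ at $w$, and by concavity on the two parts this extends to the open segment.
So $[q,q']$ is a jump, and $h_{S\sd j}^\rho=h_T^\rho$ for some $\rho$.

The form $h_{S\sd j}^\rho-h_S^\rho=h_T^\rho-h_S^\rho$ is a multiple of both $n_j^S$ and $n_e^S$, hence zero.
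This gives $\rho=\rho_S$ and $h_S^\rho=h_T^\rho$.
In addition, $h_T^\rho(\bar v_j)=h_{S\sd j}^\rho(\bar v_j)=0$.
By Lemma~\ref{lem:cells}(c), this means $h_T^\rho=h_{T\sd j}^\rho$, and so $\rho=\rho_T$.

\medskip\noindent
(iii) \emph{No $J_j$ equals $[0,1]$.}
Since $[0,1]$ is connected, there are indices $j\ne i$ with $0\in J_j$ and $1\in J_i$, and a number $\tau\in J_j\cap J_i$.
We have $g_S(\bar v_j)>0\ge g_T(\bar v_j)$ and $g_T(\bar v_i)>0\ge g_S(\bar v_i)$.
With \eqref{eq:kink} and $\kappa\le0$, this gives $\eta(\bar v_j)>0>\eta(\bar v_i)$.
Put
\[
c=w-n_j^S(w)v_j+n_i^T(w)v_i,\qquad c'=w+n_j^S(w)v_j-n_i^T(w)v_i .
\]
The construction (i) applies to $(S,j,c)$ and to $(T,i,c')$, with the same form $g_\tau$.
It yields points $q=c+\varepsilon d$ and $q'=c'+\varepsilon d'$ with $\eta(d)>0>\eta(d')$.
We scale $d'$ so that $\eta(d+d')=0$.
For small $\varepsilon$, the midpoint
\[
\hat w=\tfrac12(q+q')=w+\tfrac\varepsilon2(d+d')
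\]
then lies in the relative interiors of both $K_S\cap H$ and $K_T\cap H$.
By \eqref{eq:leg1} and \eqref{eq:leg2}, the function $\varphi-g_\tau$ is negative at $q$ and $q'$ and concave on both halves of $[q,q']$.
It vanishes at $\hat w$.
So $[q,q']$ is a jump between $S\sd j$ and $T\sd i$, and for some $\rho$ we obtain
\[
(h_{S\sd j}^\rho-h_S^\rho)+(h_S^\rho-h_T^\rho)+(h_T^\rho-h_{T\sd i}^\rho)=0 .
\]
The three terms are multiples of $n_j^S$, $\eta$, and $n_i^T$, respectively.
Evaluation at $v_j$ shows that the first is zero, and evaluation at $v_i$ shows that the third is zero.
Hence all three vanish, which means $\rho=\rho_S=\rho_T$ and $h_S^\rho=h_T^\rho$.
\end{proof}

\begin{theorem}[Characterization of Existence]\label{th:main}
Let $M\in\R^{m\times m}$ be positive definite, let $A\in\R^{k\times m}$ be arbitrary, and let $a_1,\dots,a_N\in\R^m$.
The following statements are equivalent.
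\begin{enumerate}
\item[(a)] The weights are consistent, that is, the MLFG has a Nash equilibrium for all leader data.
\item[(b)] For all $\nu\ne\mu$, every scalar game with the weights $a_\nu,a_\mu$ has a Nash equilibrium.
\item[(c)] The functions $\varphi_\nu=a_\nu^\top y(\cdot)$ satisfy the dent condition \eqref{eq:dc} on $U$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b): Give all other leaders a single strategy.

(b)$\Rightarrow$(c): For $\mu=\nu$, take $\rho=1$.
For $\mu\ne\nu$, Assumption~\ref{ass:scalar} holds with $a=a_\nu$ and $a'=a_\mu$.
Let $D$ be a dent of $\varphi$.
Remove from $D$ all faces of cells that have codimension at least two, and call the remaining set $D_0$.
It is open, connected, and dense in $D$.
A point of $D_0$ that is not interior to a cell is a wall point, because the cells containing it are locally half-spaces with disjoint interiors that cover a neighborhood.
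Every cell $K_S$ that meets $D$ has $g_S\notin P$.
Assign to each point of $D_0\cap K_S$ the pair $(\rho_S,h_S^{\rho_S})$.
By Lemma~\ref{lem:wall}, this assignment is well defined and locally constant.
It thus has a constant value $(\rho,h)$, and $\psi-\rho\varphi=h$ holds on $D_0$.
By continuity, it holds on $D$.

(c)$\Rightarrow$(a): Fix $q^\circ\in U$ and replace $q_0$ by $q_0+\varepsilon q^\circ$.
As $\Omega$ is a convex cone, the shifted game satisfies $q(X)\subseteq U$.
It has an equilibrium by Theorem~\ref{th:suff}.
The objectives converge uniformly on $X$ for $\varepsilon\to0$, so every accumulation point of these equilibria is an equilibrium of the given game.
\end{proof}

\begin{corollary}[Unbounded Strategy Sets]
Under \eqref{eq:dc}, an equilibrium also exists if the sets $X_\nu$ are only nonempty, convex, and closed, provided that the $f_\nu$ are strictly convex quadratic functions.
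\end{corollary}

\begin{proof}
Fix $x_\nu^0\in X_\nu$.
Since $\varphi_\nu$ is Lipschitz continuous, there is a constant $C$ such that every $x_\nu$ that is at least as good as $x_\nu^0$ against some rival strategies satisfies $f_\nu(x_\nu)\le f_\nu(x_\nu^0)+C\|x_\nu-x_\nu^0\|$.
All these points lie in a closed ball.
Intersect each $X_\nu$ with its ball.
An equilibrium of the resulting game is one of the original game.
\end{proof}

\section{A Polynomial-Time Test}\label{sec:alg}

The number of cells can be exponential.
Nevertheless, \eqref{eq:dc} can be checked efficiently under a nondegeneracy assumption.
Throughout this section, the rows of $A$ are linearly independent, as they are for lower bounds.
Then $U=\R^{m+k}$.

\begin{definition}[Regular Weights]
A weight $a$ is \emph{regular} if, for every $g\in P(a)$, the generators at which $g$ vanishes are linearly independent modulo $L$.
\end{definition}

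All weights outside a finite union of hyperplanes are regular.
To see this, fix a nontrivial relation $\sum_vc_vv=(My,Ay)$ for each set of generators that is dependent modulo $L$.
The $2k$ generators are linearly independent in $\R^{m+k}$, so $y\ne0$.
If some $g\in P(a)$ vanishes on the set, then $a^\top y=0$.

If $P(a)=\emptyset$, then the only dent of $\varphi_a$ is $\R^{m+k}$.
Otherwise, consider the faces
\[
F(q)=\operatorname*{arg\,max}_{g\in P(a)}g(q),\qquad G_i=\{g\in P(a):g(r_i)=g(t_i)=0\}.
\]
Let $\Gamma(a)$ be the graph on the indices $i$ with $G_i\ne\emptyset$, where $i$ and $j$ are adjacent if $G_i\cap G_j\ne\emptyset$.
For $A=I$, the case in which $P(a)$ is nonempty and all $G_i$ are empty is classical.
It corresponds to the $n$-step vectors and hidden Minkowski matrices of \cite{PC,ML}, for which the complementarity problem is solved by a linear program \cite{Mang}.
The following lemma describes where this relaxation fails to be exact in the other cases.

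\begin{lemma}[At Most $k$ Dents]\label{lem:graph}
Let $a$ be regular and $P(a)\ne\emptyset$.
The dents of $\varphi_a$ correspond bijectively to the connected components of $\Gamma(a)$.
The dent $D$ of a component $I$ has the closure
\begin{equation}\label{eq:closure}
\cl D=\{q:F(q)\cap G_i\ne\emptyset\text{ for some }i\in I\}.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cells}(d) and linear programming duality,
\[
\bar\varphi_a(q)=\min\{a^\top y:\ (y,\lambda,s)\text{ satisfies \eqref{eq:rep}},\ \lambda\ge0,\ s\ge0\}.
\]
Given $g\in F(q)$, a minimizer uses only generators at which $g$ vanishes.
By regularity, the minimizer is unique.
Hence $\varphi_a(q)=\bar\varphi_a(q)$ if and only if it satisfies $\lambda\perp s$.
Every solvable linear program has a strictly complementary primal-dual solution \cite{Schrijver}.
So a generator has a positive coefficient in the minimizer exactly if all of $F(q)$ vanishes at it.
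It follows that
\[
\{\varphi_a>\bar\varphi_a\}=\bigcup_iD_i,\qquad D_i=\{q:F(q)\subseteq G_i\}.
\]

Since $P(a)$ is a polyhedron, $F(q')\subseteq F(q)$ for all $q'$ near $q$.
Thus each $D_i$ is open.
Let $G_i\ne\emptyset$ and $z_i=r_i+t_i$, so that $F(z_i)=G_i$.
Whenever $F(q)\cap G_i\ne\emptyset$, we have
\begin{equation}\label{eq:faces}
F(\alpha q+\beta z_i)=F(q)\cap G_i\quad\text{for all }\alpha,\beta>0 .
\end{equation}
Therefore $D_i$ is star-shaped with center $z_i$, and hence connected.
If $D_i$ meets $D_j$, then $G_i$ meets $G_j$.
Conversely, if $G_i$ meets $G_j$, then $z_i+z_j\in D_i\cap D_j$.
This proves the correspondence.
Finally, $q\in\cl D_i$ implies $F(q)\cap G_i\ne\emptyset$ by the local inclusion of the faces, and the converse follows from \eqref{eq:faces} with $\alpha=1$ and $\beta\to0$.
\end{proof}

\begin{algo}\label{alg:test}
Carry out the following steps for $\nu=1,\dots,N$.
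\begin{enumerate}
\item If $P(a_\nu)=\emptyset$, record the single dent $D=\R^{m+k}$.
Otherwise, compute $\Gamma(a_\nu)$ and record one dent for each component.
\item For each recorded dent $D$, find the generators in $\cl D$, using \eqref{eq:closure} if $P(a_\nu)\ne\emptyset$.
Put
\[
W_D=\{M^\top u+A^\top p:\ A_iu=0\text{ if }r_i\in\cl D,\ \ p_i=0\text{ if }t_i\in\cl D\}.
\]
\item For each recorded dent $D$ and each $\mu$, check whether $a_\mu\in\R_+a_\nu+W_D$.
\end{enumerate}
Accept if all checks succeed.
\end{algo}

\begin{theorem}[Deciding Consistency]\label{th:alg}
Let $A$ have linearly independent rows, and let the weights $a_1,\dots,a_N$ be regular.
Then Algorithm~\ref{alg:test} accepts if and only if they are consistent.
It solves $O(Nk^2+N^2k)$ linear programs and runs in polynomial time on rational input.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:main}, it suffices to show that $\varphi_c$ is affine on a dent $D$ of $\varphi_\nu$ if and only if $c\in W_D$.
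A linear minorant that touches $\varphi_\nu$ at an interior point of a cell coincides with $\varphi_\nu$ on that cell.
So the interior of a cell is either contained in $D$ or disjoint from it, and $\cl D$ is a union of cells.

If $\varphi_c$ is affine on $D$, then on $\cl D$ it equals one of its linear pieces $u^\top b+p^\top l$.
This form satisfies $M^\top u+A^\top p=c$ and vanishes at the generators in $\cl D$, so $c\in W_D$.
Conversely, by Lemma~\ref{lem:cells}(c), a form with these two properties equals $\varphi_c$ on every cell in $\cl D$.

By \eqref{eq:P}, each vertex and each edge of $\Gamma(a_\nu)$ is a linear feasibility problem, and so is each check in Step~3.
The condition $F(v)\cap G_i\ne\emptyset$ means that the maxima of $g(v)$ over $G_i$ and over $P(a_\nu)$ agree.
This gives the stated count.
\end{proof}

\section{Results for Particular Followers}\label{sec:ex}

We say that the weights \emph{lie on one ray} if they are nonnegative multiples of a single vector.
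Such weights are consistent for every follower.
The first corollary covers every follower with lower and upper bounds on all variables.

\begin{corollary}[Bounded Feasible Sets]\label{cor:bounded}
Assume that $Au\ge0$ implies $u=0$.
Then the weights are consistent if and only if they lie on one ray.
\end{corollary}

\begin{proof}
Let the weights be consistent and $a_\nu\ne0$.
Fix $l=(-1,\dots,-1)$.
Then $(b,l)\in U$ for all $b$, and $Y=\{y:Ay\ge l\}$ is a polytope with nonempty interior.
By \eqref{eq:P} and duality, $\bar\varphi_\nu(b,l)$ equals $\alpha=\min_{y\in Y}a_\nu^\top y$ for all $b$.
The set $Z=\{b:a_\nu^\top y(b,l)>\alpha\}$ is connected.
Indeed, the response is constant on the segment from $b$ to $My(b,l)$, and the set $\{My:y\in Y,\ a_\nu^\top y>\alpha\}\subseteq Z$ is convex.
Hence $Z\times\{l\}$ lies in one dent.

By Theorem~\ref{th:main}, for each $\mu$ there is $\rho\ge0$ such that $b\mapsto(a_\mu-\rho a_\nu)^\top y(b,l)$ is affine on $Z$.
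The set $Z$ contains a nonempty open set on which the response is a fixed vertex of $Y$ that maximizes $a_\nu^\top y$.
So the affine function is constant.
The set $Z$ also contains $M(\inte Y)$, where $y(b,l)=M^{-1}b$.
Therefore $a_\mu=\rho a_\nu$.
\end{proof}

The model of \cite{HST} assumes both a nonnegative weight and a common weight.
The second corollary shows that, up to scaling, one of these two hypotheses is needed and either one suffices.

\begin{corollary}[Lower Bounds]\label{cor:lower}
Let $A=I$, and let $M$ have nonnegative entries.
If some weight has a negative entry, then the weights are consistent if and only if they lie on one ray.
If $M$ is diagonal, then the weights are consistent if and only if they are all nonnegative or lie on one ray.
\end{corollary}

\begin{proof}
If $a_\nu$ has a negative entry, then $P(a_\nu)=\emptyset$ by \eqref{eq:P}.
So \eqref{eq:dc} requires $\varphi_c$ to be affine everywhere, where $c=a_\mu-\rho a_\nu$ for some $\rho\ge0$.
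This function equals $c^\top M^{-1}b$ on $K_\emptyset$ and $c^\top l$ on $K_{\{1,\dots,m\}}$, which forces $c=0$.
For diagonal $M$, we have $y(b,l)=\max\{M^{-1}b,l\}$, so $\varphi_a$ is convex for $a\ge0$.
\end{proof}

With a nondiagonal Hessian, new consistent weights appear already in dimension two.

\begin{example}[Existence without Convexity or a Potential]
Let $A=I$, $M=\begin{pmatrix}2&1\\1&2\end{pmatrix}$, and $a=(\alpha,\beta)$.
The pieces $g_S=(u,p)$ of $\varphi_a$ are
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccc}
S&\emptyset&\{1\}&\{2\}&\{1,2\}\\\hline
u&\frac13(2\alpha-\beta,\,2\beta-\alpha)&(0,\,\beta/2)&(\alpha/2,\,0)&(0,0)\\
p&(0,0)&(\alpha-\beta/2,\,0)&(0,\,\beta-\alpha/2)&(\alpha,\beta)
\end{array}
\]
and $g_S\in P(a)$ means $(u,p)\ge0$.
Divide the nonnegative quadrant into the sectors
\[
\Sigma_0=\{\beta\le2\alpha,\ \alpha\le2\beta\},\qquad
\Sigma_1=\{0\le2\alpha\le\beta\},\qquad
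\Sigma_2=\{0\le2\beta\le\alpha\}.
\]
For $a\in\Sigma_0$, all four pieces are minorants, so $\varphi_a$ is convex.
For $a\in\Sigma_1\setminus\Sigma_0$, exactly $g_\emptyset$ and $g_{\{1\}}$ fail to be minorants, and the wall between their cells is concave.
The only dent is then $D=\inte(K_\emptyset\cup K_{\{1\}})$.
For every weight, $g_\emptyset-g_{\{1\}}$ is $2\alpha-\beta$ times a fixed nonzero form.
So a rival with the weight $(\alpha',\beta')$ satisfies \eqref{eq:dc} on $D$ if and only if $2\alpha'\le\beta'$.
The sector $\Sigma_2$ is symmetric.
Together with Corollary~\ref{cor:lower}, we conclude:
\begin{quote}
\emph{The weights are consistent if and only if they all lie in the same one of the sectors $\Sigma_0,\Sigma_1,\Sigma_2$, or on one ray.}
\end{quote}
For instance, $a_1=(1,3)$ and $a_2=(1,5)$ guarantee an equilibrium, and so do all nearby pairs.
Here both $\varphi_1$ and $\varphi_2$ are nonconvex, and no combination $\varphi_2-\rho\varphi_1$ is affine.
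If $a_2$ is replaced by $(1,1)$, then the second leader's problem becomes convex, and yet the guarantee is lost.
\end{example}

\section{Conclusion and Outlook}

We characterized the quadratic followers and leader weights for which the MLFG has a Nash equilibrium for all leader data.
The criterion asks for proportionality on dents and for nothing elsewhere.
Its sufficiency holds for all continuous responses, and the proof obtains an equilibrium from the smoothed convexified game and at most one global minimization.
Whenever the criterion fails, two leaders with one variable each provide a counterexample.

The characterization concerns a guarantee over all leader data, where the leaders may influence both $b$ and $l$.
An individual game with inconsistent weights can still have an equilibrium.
Two questions remain open.
One is the exact criterion when the leaders control only a prescribed subspace of the follower's data.
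The other is the complexity of testing \eqref{eq:dc} for dependent constraints or irregular weights, which are covered by Theorem~\ref{th:main} but not by Theorem~\ref{th:alg}.

\begin{thebibliography}{99}

\bibitem{CDFLS} M.~Carvalho, G.~Dragotto, F.~Feijoo, A.~Lodi, and S.~Sankaranarayanan. When Nash meets Stackelberg. arXiv:1910.06452.

\bibitem{DX} V.~DeMiguel and H.~Xu. A stochastic multiple-leader Stackelberg model: analysis, computation, and application. \emph{Operations Research}, 57(5):1220--1235, 2009.

\bibitem{FP} F.~Facchinei and J.-S.~Pang. \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.

\bibitem{HK} T.~Harks and M.~Klimm. On the existence of pure Nash equilibria in weighted congestion games. \emph{Mathematics of Operations Research}, 37(3):419--436, 2012.

\bibitem{HKM} T.~Harks, M.~Klimm, and J.~Matuschke. Pure Nash equilibria in resource graph games. \emph{Journal of Artificial Intelligence Research}, 72:185--213, 2021.

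\bibitem{HST} M.~Herty, S.~Steffensen, and A.~Th\"unen. Solving quadratic multi-leader-follower games by smoothing the follower's best response. arXiv:1808.07941.

\bibitem{HOF} A.~Hori, T.~Okuno, and E.~H.~Fukuda. A regularized Nikaido--Isoda function approach to multi-leader--follower games. arXiv:2606.20013, 2026.

\bibitem{HTF} A.~Hori, D.~Tsuyuguchi, and E.~H.~Fukuda. A method for multi-leader--multi-follower games by smoothing the followers' response function. \emph{Journal of Optimization Theory and Applications}, 203, 2024.

\bibitem{HF11} M.~Hu and M.~Fukushima. Variational inequality formulation of a class of multi-leader-follower games. \emph{Journal of Optimization Theory and Applications}, 151:455--473, 2011.

\bibitem{HF13} M.~Hu and M.~Fukushima. Existence, uniqueness, and computation of robust Nash equilibria in a class of multi-leader-follower games. \emph{SIAM Journal on Optimization}, 23(2):894--916, 2013.

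\bibitem{HR} X.~Hu and D.~Ralph. Using EPECs to model bilevel games in restructured electricity markets with locational prices. \emph{Operations Research}, 55(5):809--827, 2007.

\bibitem{KS} A.~A.~Kulkarni and U.~V.~Shanbhag. An existence result for hierarchical Stackelberg v/s Stackelberg games. \emph{IEEE Transactions on Automatic Control}, 60(12):3379--3384, 2015.

\bibitem{LOW} K.~Liu, N.~Oudjane, and C.~Wan. Approximate Nash equilibria in large nonconvex aggregative games. arXiv:2011.12604.

\bibitem{Mang} O.~L.~Mangasarian. Linear complementarity problems solvable by a single linear program. \emph{Mathematical Programming}, 10:263--270, 1976.

\bibitem{MS} D.~Monderer and L.~S.~Shapley. Potential games. \emph{Games and Economic Behavior}, 14(1):124--143, 1996.

\bibitem{ML} W.~D.~Morris, Jr.\ and J.~Lawrence. Geometric properties of hidden Minkowski matrices. \emph{SIAM Journal on Matrix Analysis and Applications}, 10(2):229--232, 1989.

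\bibitem{NI} H.~Nikaid\^o and K.~Isoda. Note on non-cooperative convex games. \emph{Pacific Journal of Mathematics}, 5:807--815, 1955.

\bibitem{PC} J.-S.~Pang and R.~Chandrasekaran. Linear complementarity problems solvable by a polynomially bounded pivoting algorithm. \emph{Mathematical Programming Study}, 25:13--27, 1985.

\bibitem{PF} J.-S.~Pang and M.~Fukushima. Quasi-variational inequalities, generalized Nash equilibria, and multi-leader-follower games. \emph{Computational Management Science}, 2(1):21--56, 2005.

\bibitem{Rosen} J.~B.~Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. \emph{Econometrica}, 33(3):520--534, 1965.

\bibitem{Schrijver} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{Sherali} H.~D.~Sherali. A multiple leader Stackelberg model and analysis. \emph{Operations Research}, 32(2):390--404, 1984.

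\bibitem{Su} C.-L.~Su. Analysis on the forward market equilibrium model. \emph{Operations Research Letters}, 35(1):74--82, 2007.

\bibitem{Topkis} D.~M.~Topkis. Equilibrium points in nonzero-sum $n$-person submodular games. \emph{SIAM Journal on Control and Optimization}, 17(6):773--787, 1979.

\end{thebibliography}

\end{document}
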